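\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Cn}{\mathbb{C}^n}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof for nonconvex phase synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase synchronization asks for $n$ phases, given noisy measurements of their
ratios. Boumal proved that, under deterministic bounds on the noise, the
generalized power method converges to the global optimum of the associated
nonconvex least-squares problem. We give a short, self-contained proof. One
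elementary inequality, applied twice, shows that each iteration at least halves
the distance to the optimum. The proof needs no ascent property, no accumulation
points, no dual certificate and no entry-wise control of the iterates. The same
estimate yields Boumal's second theorem, that all second-order critical points
are optimal. Both theorems are obtained for all $n$, with their original
constants and under weaker assumptions on the noise.
\end{abstract}

\section{Introduction}

In phase synchronization, the unknown is a vector of $n$ phases,
\[
  z \in \Cn_1 = \{ x \in \Cn : |x_1| = \cdots = |x_n| = 1 \},
\]
and the data is the matrix $C = zz^* + \Delta$, where the noise $\Delta$ is
Hermitian. Fitting $xx^*$ to $C$ by least squares amounts to solving
\begin{equation}
  \max_{x \in \Cn_1} \ f(x) = x^* C x. \tag{P} \label{eq:P}
\end{equation}
Neither $C$ nor $f$ sees a global phase, so vectors of norm $\sqrt n$ are
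compared using
\begin{equation}
  d(x,y) = \min_{\theta \in \mathbb{R}} \|x e^{\ii\theta} - y\|_2
         = \sqrt{2(n - |x^* y|)}. \label{eq:d}
\end{equation}
Convergence and uniqueness \emph{up to phase} refer to this distance.

Although~\eqref{eq:P} is nonconvex, Boumal~\cite{boumal} showed that for
moderate noise it is solved by the generalized power method (GPM,
Algorithm~\ref{algo:gpm}). This method starts from the phases of a leading
eigenvector of $C$. It then repeatedly multiplies by $C + \alpha I_n$ and keeps
the phases of the result. Our purpose is to give a simple proof of his theorem,
in the following form.

\begin{theorem} \label{thm:gpm}
Assume $\opnorm{\Delta} \leq \frac{1}{28} n^{3/4}$,
$\|\Delta z\|_\infty \leq \frac{1}{28} n$ and $\alpha \leq \opnorm{\Delta}$.
Then~\eqref{eq:P} has a unique global optimum $y$ up to phase, and the iterates
of Algorithm~\ref{algo:gpm} satisfy $d(x^{(k)}, y) \leq 2^{-k} \sqrt{n}$ for all
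$k \geq 0$.
\end{theorem}

The same argument gives the second main result of~\cite{boumal}. The definition
of second-order critical points is recalled in Section~\ref{sec:socp}.

\begin{theorem} \label{thm:socp}
Assume $\diag(C) \geq 0$, $\opnorm{\Delta} \leq \frac{1}{14} n^{3/4}$ and
$\|\Delta z\|_\infty \leq \frac{1}{14} n$. Then~\eqref{eq:P} has a unique global
optimum up to phase, and every second-order critical point is globally optimal.
\end{theorem}

The original statements~\cite[Thms.\,3 and 4]{boumal} have the same constants
$\frac1{28}$ and $\frac1{14}$, with $n^{2/3}$ in the bound on $\opnorm{\Delta}$
and $n^{2/3}\sqrt{\log n}$ in the bound on $\|\Delta z\|_\infty$, and they give
no rate. Since $n^{2/3} \leq n^{3/4}$ and $n^{2/3}\sqrt{\log n} \leq n$ for all
$n \geq 1$, they are contained in Theorems~\ref{thm:gpm} and~\ref{thm:socp}.

The idea is that multiplying an iterate $x$ by a nonzero complex number $c$ does
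not change the next iterate, up to phase. To compare $x$ with a global optimum
$y$, we may therefore choose $c$ so that $cx - y$ is orthogonal to $z$. The
large matrix $zz^*$ annihilates this difference, and only the small matrix
$\Delta + \alpha I_n$ acts on it. Hence the distance to $y$ contracts. As $y$ is
optimal from the outset, there is no limit to construct and no optimality to
certify.

\subsection*{Related work}

GPM goes back to Journ\'ee et al.~\cite{journee}, and the eigenvector estimator
to Singer~\cite{singer}. The convergence proof in~\cite{boumal} rests on eleven
lemmas. It shows that the cost increases, that accumulation points are fixed,
that fixed points are either close to $z$ or far from it, and that the
initialization excludes the far ones. It then verifies the dual certificate of
Bandeira et al.~\cite{bbs} at the close ones, and concludes by a compactness
argument.

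Liu, Yue and So~\cite[Thm.\,3]{lys} prove linear convergence when
$\opnorm{\Delta} \leq n^{3/4}/312$, $\|\Delta z\|_\infty \leq n/24$ and, in our
notation, $\opnorm{\Delta} < \alpha \leq n/4$. The exponent $3/4$ and the
linear rate are thus due to them. Their proof combines a recursion for the
distance to $z$ with an error bound for~\eqref{eq:P}, which also gives another
proof that second-order critical points are optimal.

The closest approach to ours is that of Zhong and Boumal~\cite{zb}, who analyze
GPM as a contraction; see also the exposition in~\cite{waldspurger}. They treat
random noise, at much higher levels than here. Setting aside its probabilistic
part, their proof shows that the iteration contracts on a region defined by an
$\ell_2$ and an $\ell_\infty$ constraint, keeps all iterates in that region,
obtains a limit by completeness, and identifies it with the dual certificate.
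Ling~\cite{ling} extends this scheme to orthogonal groups. For $\mathrm{O}(3)$,
W.~Zhang and Cui~\cite{zc} weaken its conditions on the iterates and show that
the distance to the optimum halves in an $\ell_2$ neighborhood; they too use the
certificate. Studying the optimum through its fixed-point equation is the method
of Gao and A.\,Y.~Zhang~\cite{gz}, and A.\,Y.~Zhang~\cite{zhang} compares it with
solutions of relaxations by a contraction-type inequality between fixed points.

We borrow three ingredients, and prove each of them below.
Lemma~\ref{lem:phase} is the classical inequality of Massera and
Sch\"affer~\cite{ms}, applied entry by entry. Its use with a free scalar to bound
the distance to $z$, as in Lemma~\ref{lem:step}(a), is
from~\cite[Props.\,1 and 2]{lys}. The entry-wise estimate~\eqref{eq:lower}
follows~\cite{bbs} and~\cite[Lem.\,12]{boumal}. Lemma~\ref{lem:socp} combines
\cite[Lem.\,14]{boumal} with a complex version of~\cite[Lem.\,8]{bbv}; for a
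general landscape criterion in terms of the certificate's spectrum,
see~\cite{mcrae}. Our contribution is to use the free scalar a second time, to
cancel the signal between an iterate and the optimum. Convergence, uniqueness
and the landscape theorem then follow from a single estimate.

\subsection*{Notation}

Subscripts index entries, and $x^{(k)}$ is the $k$th iterate. We write
$\opnorm{\cdot}$ for the operator norm. We call $p \in \Cn_1$ a \emph{phase
vector} of $a \in \Cn$ if $a_j = |a_j| p_j$ for all $j$. Thus $p_j = a_j/|a_j|$
if $a_j \neq 0$, and $p_j$ is an arbitrary phase otherwise.

\section{The projection to phases}

The phases of a vector are stable under perturbation if its entries are large.
Nothing needs to be assumed about the perturbed vector, or about its scale.

\begin{lemma} \label{lem:phase}
Let $p$ and $q$ be phase vectors of $a$ and $b$. For every $c \in \mathbb{C}$,
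\[
  \Big( \min_j |b_j| \Big) \, d(p,q) \leq 2 \|ca - b\|_2.
\]
\end{lemma}
\begin{proof}
If $c = |c| e^{\ii\theta}$, then $p e^{\ii\theta}$ is a phase vector of $ca$, so
we may assume $c = 1$. In the identity
\[
  |b_j| (p_j - q_j) = (|b_j| - |a_j|)\, p_j + (a_j - b_j),
\]
both terms on the right have modulus at most $|a_j - b_j|$. Hence
$|b_j|\,|p_j - q_j| \leq 2|a_j - b_j|$. Square and sum over $j$.
\end{proof}

\section{The generalized power method} \label{sec:gpm}

Algorithm~\ref{algo:gpm} is the method of~\cite{boumal}, except that we allow
any initial phase where $v_j = 0$.

\begin{algorithm}[ht]
\caption{Generalized power method} \label{algo:gpm}
\begin{algorithmic}[1]
\State Pick $\alpha \geq 0$ for which $\tilde C = C + \alpha I_n$ is positive
       semidefinite.
\State Let $v$ be an eigenvector for the largest eigenvalue of $C$, with
       $\|v\|_2^2 = n$.
\State Let $x^{(0)}$ be a phase vector of $v$.
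\State For $k = 0, 1, \ldots$, let $x^{(k+1)}$ be the phase vector of
       $\tilde C x^{(k)}$ which agrees with $x^{(k)}$ wherever
       $\tilde C x^{(k)}$ vanishes.
\end{algorithmic}
\end{algorithm}

Accordingly, $y \in \Cn_1$ is called a \emph{fixed point} if it is a phase
vector of $\tilde C y$. Write $\tilde C = zz^* + E$, with
$E = \Delta + \alpha I_n$. The analysis takes place in the set
\[
  \calN = \{ x \in \Cn : \|x\|_2^2 = n \text{ and } |z^* x| \geq n/2 \}.
\]
The next two lemmas hold whether or not $\tilde C$ is positive semidefinite.

\begin{lemma} \label{lem:step}
Assume $\opnorm{E} \leq \frac{1}{14} n^{3/4}$ and
$\|Ez\|_\infty \leq \frac{1}{14} n$. Let $x \in \calN$, and let $x^+$ be a phase
vector of $\tilde C x$. Then:
\begin{enumerate}
\item[(a)] $d(x^+, z) \leq \frac{2}{7} n^{1/4}$ and
  $|z^* x^+| \geq \frac{47}{49} n$; in particular, $x^+ \in \calN$.
\item[(b)] $d(x^+, y) \leq \frac{1}{2} d(x, y)$ for every fixed point
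  $y \in \calN$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem:phase} to $a = \tilde C x = (z^* x) z + Ex$, $b = z$
and $c = 1/(z^* x)$:
\[
  d(x^+, z) \leq \frac{2 \|Ex\|_2}{|z^* x|}
            \leq \frac{4 \opnorm{E}}{\sqrt n} \leq \frac{2}{7} n^{1/4}.
\]
By~\eqref{eq:d}, $|z^* x^+| = n - \frac12 d(x^+,z)^2 \geq \frac{47}{49} n$.

(b) Since $y$ is a phase vector of $\tilde C y$, it satisfies the bounds in~(a).
Comparing $Ey$ with $Ez$ after aligning global phases, we find for all $j$ that
\begin{equation} \label{eq:lower}
\begin{aligned}
  |(\tilde C y)_j| \geq |z^* y| - \|Ey\|_\infty
  &\geq |z^* y| - \|Ez\|_\infty - \opnorm{E}\, d(y,z) \\
  &\geq \Big( \frac{47}{49} - \frac{1}{14} - \frac{1}{49} \Big) n
   \geq \frac{6}{7} n.
\end{aligned}
\end{equation}
Now choose the global phase of $y$ so that $\|x - y\|_2 = d(x,y)$, and set
\[
  c = \frac{z^* y}{z^* x}, \qquad
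  u = cx - y = (x - y) - \frac{z^*(x - y)}{z^* x}\, x.
\]
Since $\|z\|_2 \|x\|_2 = n \leq 2|z^* x|$, we have $\|u\|_2 \leq 3 d(x,y)$.
Since $z^* u = 0$, we have $c\, \tilde C x - \tilde C y = \tilde C u = Eu$.
Lemma~\ref{lem:phase}, applied to $a = \tilde C x$ and $b = \tilde C y$, gives
\[
  \frac{6}{7} n \, d(x^+, y) \leq 2 \|Eu\|_2
  \leq 2 \cdot \frac{n}{14} \cdot 3 d(x,y) = \frac{3}{7} n \, d(x,y). \qedhere
\]
\end{proof}

It remains to check that this applies to the eigenvector and to the optima. Note
that
\begin{equation} \label{eq:f}
  \big| f(x) - |z^* x|^2 \big| = |x^* \Delta x| \leq n \opnorm{\Delta}
  \qquad \text{whenever } \|x\|_2^2 = n.
\end{equation}

\begin{lemma} \label{lem:opt}
Assume $\diag(\tilde C) \geq 0$ and $\opnorm{\Delta} \leq n/8$. Then
$v \in \calN$, and every global optimum $y$ of~\eqref{eq:P} is a fixed point in
$\calN$.
\end{lemma}
\begin{proof}
Both $x = v$ and $x = y$ satisfy $f(x) \geq f(z)$. By~\eqref{eq:f}, this implies
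$|z^* x|^2 \geq n^2 - 2n \opnorm{\Delta} \geq n^2/4$, so both are in $\calN$.
Next, let $s_j = \sum_{\ell \neq j} C_{j\ell} y_\ell$. As a function of the
phase $y_j$ alone, $f(y)$ is $2 \Re\{\bar y_j s_j\}$ plus a constant. Optimality
forces $s_j = |s_j| y_j$. Hence $(\tilde C y)_j = (|s_j| + \tilde C_{jj}) y_j$
is a nonnegative multiple of $y_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gpm}]
Since $0 \leq \alpha \leq \opnorm{\Delta}$, we have
$\opnorm{E} \leq 2\opnorm{\Delta} \leq \frac{1}{14} n^{3/4}$ and
$\|Ez\|_\infty \leq \|\Delta z\|_\infty + \alpha \leq \frac{1}{14} n$. As
$\tilde C \succeq 0$, Lemmas~\ref{lem:step} and~\ref{lem:opt} both apply.

Let $y$ be a global optimum; one exists because $\Cn_1$ is compact. It is a
fixed point in $\calN$. Since $\tilde C v$ is a nonnegative multiple of $v$, the
initial point $x^{(0)}$ is a phase vector of $\tilde C v$. Thus the sequence
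$v, x^{(0)}, x^{(1)}, \ldots$ starts in $\calN$ and proceeds by steps
$x \mapsto x^+$. By Lemma~\ref{lem:step}, it stays in $\calN$ and
\[
  d(x^{(k)}, y) \leq 2^{-k-1} d(v, y) \leq 2^{-k} \sqrt n.
\]
Any other global optimum $y'$ is also a fixed point in $\calN$.
Lemma~\ref{lem:step}(b) with $x = x^+ = y'$ gives
$d(y', y) \leq \frac12 d(y', y)$, so $d(y', y) = 0$.
\end{proof}

\section{About second-order critical points} \label{sec:socp}

For $x \in \Cn_1$, let $S = S(x) = D - C$, where $D$ is the diagonal matrix with
entries $D_{jj} = \Re\{(Cx)_j \bar x_j\}$. As in~\cite[Lem.\,13]{boumal}, $x$ is
a \emph{second-order critical point} if
\begin{equation} \label{eq:socp}
  Sx = 0, \qquad \text{and} \qquad u^* S u \geq 0
  \ \text{ whenever all } u_j \bar x_j \text{ are purely imaginary}.
\end{equation}
Replacing $u$ by $\ii u$ shows that the inequality also holds whenever all
$u_j \bar x_j$ are real. In this section we take $\alpha = 0$, so that
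$\tilde C = C$ and $E = \Delta$.

\begin{lemma} \label{lem:socp}
Assume $\diag(C) \geq 0$ and $\opnorm{\Delta} \leq n/8$. Then every second-order
critical point $x$ is a fixed point in $\calN$.
\end{lemma}
\begin{proof}
Taking $u$ supported on entry $j$ in~\eqref{eq:socp} shows $S_{jj} \geq 0$, so
$D_{jj} \geq C_{jj} \geq 0$. Since $Cx = Dx$, the point $x$ is fixed.

Let $w \in \Cn_1$ be the entry-wise reflection of $z$ across $x$, that is,
$w_j = x_j^2 \bar z_j$. Then $w_j \bar x_j$ is the conjugate of $z_j \bar x_j$,
so $u^* S u \geq 0$ for both $u = z + w$ and $u = z - w$. Average these two
inequalities, note that $z^* D z = w^* D w = \mathrm{trace}(D) = f(x)$, and
use~\eqref{eq:f}:
\[
  0 \leq z^* S z + w^* S w = 2 f(x) - f(z) - f(w)
    \leq 2 |z^* x|^2 - n^2 + 4n \opnorm{\Delta}.
\]
As $\opnorm{\Delta} \leq n/8$, this gives $|z^* x| \geq n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:socp}]
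Let $y$ be a global optimum, and let $x$ be a second-order critical point or
another global optimum. By Lemmas~\ref{lem:opt} and~\ref{lem:socp}, both are
fixed points in $\calN$. Lemma~\ref{lem:step}(b) with $x^+ = x$ gives
$d(x,y) \leq \frac12 d(x,y)$, so $x$ equals $y$ up to phase.
\end{proof}

\begin{remark}
Along the way, the proofs in~\cite{boumal} show that the dual certificate $S(y)$
at the optimum is positive semidefinite of rank $n-1$. We did not need this, but
in the setting of either theorem it follows from~\eqref{eq:lower}. Indeed,
$S(y) + \tilde C$ is diagonal with entries $|(\tilde C y)_j|$. Hence
$S(y) y = 0$, and $u^* S(y) u \geq (\frac67 - \frac1{14}) n \|u\|_2^2$ for all
$u$ orthogonal to $z$. These vectors and $y$ span $\Cn$, because
$z^* y \neq 0$.
\end{remark}

\section{Perspectives and conclusions}

Both theorems of~\cite{boumal} follow from one fact: a fixed point in $\calN$
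attracts all of $\calN$. The optimum is such a point, and $\calN$ contains the
eigenvector and every second-order critical point.

The exponent $3/4$ and the bound on $\|\Delta z\|_\infty$ serve only to
establish~\eqref{eq:lower}, and only at the optimum. With the same proofs, both
theorems hold if $n^{3/4}$ is replaced by $n$ and the bound on
$\|\Delta z\|_\infty$ is replaced by $\|Ey\|_\infty \leq n/10$ at one global
optimum $y$. For Gaussian noise of variance $\sigma^2$, the theorems as stated
cover $\sigma = O(n^{1/4})$. Entry-wise control of the optimum up to $\sigma$ of
order $\sqrt{n/\log n}$ is the achievement of the leave-one-out analysis
in~\cite{zb}, which the present argument does not replace.

\end{document}
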